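# AN EXTRAPOLATED LEVENBERG-MARQUARDT METHOD WITH CORRECTION FOR SINGULAR ANALYTIC AND SUBANALYTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The standard quadratic and cubic rates of Levenberg-Marquardt (LM) methods rest on a local error bound, which fails at every isolated singular solution of a smooth system. We propose a deterministic LM-type method that needs no such bound. Let $F$ be real analytic or, more generally, locally Lipschitz and subanalytic with $\|F\|^2$ continuously differentiable. Under a bounded level set assumption, the iterates converge R-cubically to a stationary point of $\|F\|^2$, which is a solution if the initial residual is small enough. Nothing is assumed about rank, multiplicity or isolatedness. After a finite initial phase, each iteration uses one matrix factorization and a fixed, problem-dependent number of function and Jacobian evaluations. Thus, for a fixed problem and in exact arithmetic, accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ evaluations. The dependence on the problem is unavoidable: on a class of analytic systems in two unknowns with a solution of multiplicity $\nu$, the best order per evaluation of a deterministic method is $1+\Theta(\log\log\nu/\log\nu)$.

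**Key words:** *nonlinear equations, Levenberg-Marquardt method, correction step, singular solution, subanalytic function, optimal order*

**Mathematics Subject Classification:** *65H10, 65K05, 65Y20, 90C30*

## 1 Introduction

We study the system of nonlinear equations

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ has Jacobian $J(x)$ and solution set $X^*$. We write $F_k=F(x_k)$ and $J_k=J(x_k)$, and $\|\cdot\|$ is the 2-norm. The Levenberg-Marquardt (LM) step with parameter $\lambda_k>0$ is

$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k. \tag{1.2}$$

Yamashita and Fukushima [27] and Fan and Yuan [13] proved quadratic convergence under the local error bound

$$\|F(x)\|\ge c\,\mathrm{dist}(x,X^*). \tag{1.3}$$

Under the same condition, Fan [12] obtained cubic convergence by reusing the matrix in (1.2) for a second step. Fan and Zeng [14] reused it for a correction step. Huang and Ma [19] combined both steps with a parameter built from past residuals, and again assumed (1.3).

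These methods are intended for singular problems, and those of [19] are tested on the rank-deficient systems of Schnabel and Frank [23]. At an isolated solution of a smooth system, however, (1.3) forces the Jacobian to have full column rank. When (1.3) fails, the fast rate can be lost. For $F(x)=x^2$, the trial point of [19] is

$$y-t(2-t)\frac{y^2}{2x},\qquad\text{where}\quad t=\frac{4x^2}{4x^2+\lambda},\quad y=\Big(1-\frac t2\Big)x.$$

Its modulus is at least $3|x|/8$ for every $\lambda\ge0$.

Several approaches go beyond (1.3). Hölderian error bounds give superlinear rates when the exponent is close enough to one [1]. Tensor methods are superlinear at solutions of corank one that satisfy a second-order condition [15]. Higher-order models give superlinear rates for uniformly convex problems [8]. Deflation restores quadratic convergence at zeros that are isolated over $\mathbb C$ [16, 21] and extends to nonisolated zeros of polynomial systems [18], but it uses higher derivatives and rank decisions. Recently, Karapetyants, Kolmogorov and Zapata [20] gave a superlinear endgame for polynomial systems of corank one. At a general singularity, Newton's method need not converge at all [17].

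This raises two questions. Can first derivatives and linear solves give a superlinear rate on all analytic systems, whatever the singularity? If so, can the order per evaluation be independent of the singularity, as it is for one equation in one unknown?

We answer both questions.

- We give a deterministic LM-type method with correction steps that converges R-cubically to a stationary point of $\|F\|^2$. We assume only that a level set is bounded, that $F$ is locally Lipschitz and subanalytic, and that $\|F\|^2$ is continuously differentiable. The work per iteration is eventually constant, and the limit solves (1.1) when the initial residual is small enough (Theorems 4.1 and 4.2). To our knowledge, no method built from first derivatives and linear solves was known to be superlinear in this generality, even for polynomial $F$.

- We show that no deterministic method has an order per evaluation bounded away from one on all analytic systems in two unknowns. On a class of systems with corank one and multiplicity $\nu$, the optimal order is $1+\Theta(\log\log\nu/\log\nu)$ (Theorem 5.1).

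The method draws on several earlier ideas. Regularization toward a fixed point is used in Bakushinskii's iteration [2], and the use of Sard's theorem to choose that point comes from probability-one homotopies [6]. Extrapolation in a fractional power of the path parameter is the power series endgame of Morgan, Sommese and Wampler [22]. Related reparametrizations of central paths appear in [3, 25]. Our lower bound builds on the perturbation technique of Brent, Winograd and Wolfe [5]. The observation behind our upper bound is that, for almost every choice of the fixed point, the regularized problem satisfies a Lipschitz error bound whose constant is a power of the LM parameter. A fixed number of corrections compensates for that power.

Section 2 describes the method. Section 3 proves its global convergence, and Section 4 gives its rate and two applications. Section 5 determines the optimal order at a multiple solution. Section 6 contains conclusions.

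## 2 Extrapolated Levenberg-Marquardt Method with Correction

We allow $F$ to be locally Lipschitz, provided that the merit function

$$f(x)=\tfrac12\|F(x)\|^2$$

is continuously differentiable. In that case $J(x)$ denotes any element of Clarke's generalized Jacobian, and $\nabla f(x)=J(x)^TF(x)$ by [7, Theorem 2.6.6]. One *evaluation* is the computation of the pair $(F(x),J(x))$ at one point. All arithmetic is exact.

For a point $a\in\mathbb R^n$, called the *anchor*, define

$$\varphi_a(x,\lambda)=f(x)+\frac\lambda2\|x-a\|^2,\qquad G_a(x,\lambda)=J(x)^TF(x)+\lambda(x-a). \tag{2.1}$$

Thus $G_a=\nabla_x\varphi_a$. Given an approximate zero of $G_a(\cdot,\lambda)$, the method uses one matrix to compute zeros for several nearby parameters. It then extrapolates to the parameter $\lambda^3$. An integer $p$ controls the accuracy, and an integer $q$ specifies the extrapolation variable $\lambda^{1/q}$. Suitable values of $a$, $p$ and $q$ are not known in advance, so they are changed whenever a trial point is rejected.

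**Algorithm 2.1.** (Extrapolated LM method with correction)

**Step 1** Choose $x_0$ with $F_0\ne0$ and a countable dense subset $A$ of $\{a:\|a-x_0\|\le1\}$. Choose a list $\{(a_\ell,p_\ell,q_\ell)\}_{\ell\ge1}$ of the triples with $a\in A$ and integers $p\ge2$, $q\ge1$, in which every triple occurs infinitely often. Set $\lambda_0=\min\{1,\|F_0\|^2\}$ and $k=\ell=0$.

**Step 2** (Restart) Increase $\ell$ by one, and set

$$(a,p,q)=(a_\ell,p_\ell,q_\ell),\qquad N=4pq,\qquad \lambda=\lambda_k/2.$$

Let $x$ be whichever of $x_0$ and $x_k$ has the smaller value of $\varphi_a(\cdot,\lambda)$. While $\|G_a(x,\lambda)\|>\lambda^p$, solve

$$\big(J(x)^TJ(x)+\lambda I\big)d=-G_a(x,\lambda) \tag{2.2}$$

and update $x$ by an Armijo line search for $\varphi_a(\cdot,\lambda)$ along $d$. When the loop ends, set $x_{k+1}=x$ and $\lambda_{k+1}=\lambda$, and increase $k$ by one.

**Step 3** Set $h=\lambda_k^p$. Form and factorize the matrix $B_k$ with columns

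$$B_ke_i=\frac{G_a(x_k+he_i,\lambda_k)-G_a(x_k,\lambda_k)}h,\qquad i=1,\dots,n. \tag{2.3}$$

If $B_k$ is singular, go to Step 2.

**Step 4** (Correction) For $j=0,\dots,N$, set $\lambda_{k,j}=\lambda_k+jh$ and $y_j^0=x_k$, and compute

$$y_j^{i+1}=y_j^i-B_k^{-1}G_a(y_j^i,\lambda_{k,j}),\qquad i=0,\dots,2N-1. \tag{2.4}$$

**Step 5** (Extrapolation) Let $P_k$ be the vector polynomial of degree at most $N$ with $P_k(\lambda_{k,j}^{1/q})=y_j^{2N}$ for $j=0,\dots,N$. Set $z_k=P_k(\lambda_k^{3/q})$.

**Step 6** If

$$\|G_a(z_k,\lambda_k^3)\|\le\lambda_k^{3p},\qquad \|z_k-x_k\|\le\lambda_k^{1/(2q)},\qquad \|F(z_k)\|\le2\|F_0\|, \tag{2.5}$$

set $x_{k+1}=z_k$ and $\lambda_{k+1}=\lambda_k^3$, increase $k$ by one, and go to Step 3. Otherwise go to Step 2.

**Remark 2.2.** For smooth $F=(F^1,\dots,F^m)$, the matrix $B_k$ is a difference approximation of

$$J_k^TJ_k+\lambda_kI+\sum_{i=1}^m F^i(x_k)\nabla^2F^i(x_k).$$

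It is therefore the LM matrix with a curvature correction. No second derivative is evaluated.

**Remark 2.3.** One pass through Steps 3–6 uses one factorization, $2N(N+1)$ solves with the factors, and at most

$$E=n+2N(N+1)+1 \tag{2.6}$$

evaluations.

## 3 Global Convergence of Algorithm 2.1

We work under two assumptions.

**Assumption 3.1.** The level set $L(x_0)=\{x:\|F(x)\|\le2\|F_0\|\}$ is bounded.

**Assumption 3.2.** $F$ is locally Lipschitz and has a subanalytic graph, and $f$ is continuously differentiable.

Every real analytic map satisfies Assumption 3.2.

We call a set *definable* if it is globally subanalytic, and a map definable if its graph is. Semialgebraic sets and bounded subanalytic sets are definable. We use the following standard facts [9, 10].

**(D1)** A set described from definable sets by a first-order formula is definable. In particular, taking derivatives, distances and suprema preserves definability. A definable subset of $\mathbb R$ is a finite union of points and intervals.

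**(D2)** The domain of a definable function can be split into finitely many connected definable $C^3$ manifolds, on each of which the function is $C^3$. Definable maps do not increase dimension. For a definable subset of $\mathbb R^n$, having dimension less than $n$, having measure zero and being nowhere dense are equivalent.

**(D3)** If a definable subset of $(0,1)\times\mathbb R^n$ has finite fibres over all small $\lambda>0$, then over some interval $(0,\bar\lambda)$ it is a finite union of graphs of definable maps.

**(D4)** A definable function $w:(0,\bar\lambda)\to\mathbb R$ satisfies $|w(\lambda)|\le\lambda^{-\kappa}$ for some $\kappa$ and all small $\lambda$. If $w$ is bounded, then $w(\lambda)=\gamma(\lambda^{1/q})$ for all small $\lambda$, where $q$ is a positive integer and $\gamma$ is analytic at $0$.

Fix a closed ball $\Omega\supset L(x_0)$ and an open ball $\Omega'\supset\Omega$. The restrictions of $F$, $f$ and $\nabla f$ to $\Omega'$ are definable. Let $U$ be the set of points of $\Omega'$ near which $f$ is $C^3$. It is open and definable, and $\Omega\setminus U$ has dimension less than $n$ by (D2). For $x\in U$ put

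$$H(x,\lambda)=\nabla^2f(x)+\lambda I.$$

**Lemma 3.1.** *Let Assumptions 3.1 and 3.2 hold. Then each restart ends after finitely many evaluations, at a point $x$ with $\|F(x)\|\le\sqrt2\|F_0\|$. Whenever Step 3 is entered,*

$$x_k\in\Omega,\qquad \|G_a(x_k,\lambda_k)\|\le\lambda_k^p,\qquad \lambda_k\le2^{-\ell}. \tag{3.1}$$

*Proof.* The function $\varphi_a(\cdot,\lambda)$ is continuously differentiable and has compact level sets. On such a set, the matrices in (2.2) are bounded and have eigenvalues at least $\lambda$. Hence the directions are gradient related, and every limit point of the Armijo iteration is stationary [4, Proposition 1.2.1]. So the loop in Step 2 ends. Its last point satisfies

$$\|F(x)\|^2\le2\varphi_a(x,\lambda)\le2\varphi_a(x_0,\lambda)\le\|F_0\|^2+\lambda\le2\|F_0\|^2. \tag{3.2}$$

Now (3.1) follows from Steps 2 and 6. □

Let $Z_a(\lambda)=\{x\in\Omega:G_a(x,\lambda)=0\}$. We call the anchor $a$ *regular* if, for all sufficiently small $\lambda>0$, every $x\in Z_a(\lambda)$ belongs to $U$ and has $H(x,\lambda)$ nonsingular.

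**Lemma 3.2.** *Let Assumptions 3.1 and 3.2 hold. Then the anchors that are not regular form a nowhere dense set of measure zero.*

*Proof.* Let $W$ be the set of pairs $(a,\lambda)\in\mathbb R^n\times(0,1)$ for which some $x\in Z_a(\lambda)$ lies outside $U$ or has $H(x,\lambda)$ singular. This set is definable.

Fix $\lambda$. The equation $G_a(x,\lambda)=0$ says that $a=T(x)$, where

$$T(x)=x+\nabla f(x)/\lambda.$$

On $U$ we have $T'(x)=H(x,\lambda)/\lambda$. The set $T(\Omega\setminus U)$ has measure zero by (D2), and the critical values of $T|_U$ have measure zero by Sard's theorem. Thus $\{a:(a,\lambda)\in W\}$ has measure zero.

By Fubini's theorem, for almost every $a$ the set $\{\lambda:(a,\lambda)\in W\}$ has measure zero. It is then finite by (D1), so $a$ is regular. The set of nonregular anchors is definable and has measure zero, so it is nowhere dense. □

The next lemma takes the place of the error bound (1.3).

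**Lemma 3.3.** *Let Assumptions 3.1 and 3.2 hold, and let $a$ be regular with $\|a-x_0\|\le1$. Then there are positive integers $q$ and $\kappa$, and maps $\gamma_1,\dots,\gamma_r$ analytic at $0$, such that the following statements hold for all small $\lambda>0$.*

(1) *$Z_a(\lambda)$ is nonempty and consists of the points $\xi_i(\lambda)=\gamma_i(\lambda^{1/q})$, $i=1,\dots,r$.*

(2) *For every $x\in\Omega$,*

$$\mathrm{dist}(x,Z_a(\lambda))\le\lambda^{-\kappa}\|G_a(x,\lambda)\|. \tag{3.3}$$

(3) *$\|H(\xi_i(\lambda),\lambda)^{-1}\|\le\lambda^{-\kappa}$. The closed ball with centre $\xi_i(\lambda)$ and radius $\lambda^\kappa$ lies in $U$, and on this ball $\|\nabla^2f\|$ and $\|\nabla^3f\|$ are at most $\lambda^{-\kappa}$.*

*Proof.* For $\lambda\le\lambda_0$, a global minimizer of $\varphi_a(\cdot,\lambda)$ satisfies (3.2), so it belongs to $Z_a(\lambda)$. For small $\lambda$, the compact set $Z_a(\lambda)$ consists of nonsingular zeros and is therefore finite. Statement (1) follows from (D3) and (D4), after taking a common multiple of the denominators.

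For fixed small $\lambda$, put

$$c(\lambda)=\sup_{x\in\Omega\setminus Z_a(\lambda)}\frac{\mathrm{dist}(x,Z_a(\lambda))}{\|G_a(x,\lambda)\|}.$$

The quotient is bounded near each zero because $H$ is nonsingular there. It is bounded on the rest of $\Omega$ by compactness. Hence $c(\lambda)$ is finite.

Let $b_i(\lambda)>0$ be half the distance from $\xi_i(\lambda)$ to $\mathbb R^n\setminus U$. Let $M_i(\lambda)$ be the maximum of $\|\nabla^2f\|+\|\nabla^3f\|$ on the closed ball with centre $\xi_i(\lambda)$ and radius $b_i(\lambda)$. The finitely many functions

$$c(\lambda),\qquad 1/b_i(\lambda),\qquad M_i(\lambda),\qquad \|H(\xi_i(\lambda),\lambda)^{-1}\|$$

are finite and definable. By (D4), one power $\lambda^{-\kappa}$ bounds all of them for small $\lambda$. This proves (2) and (3). □

**Lemma 3.4.** *Let $a$, $q$ and $\kappa$ be as in Lemma 3.3, and let $p\ge6\kappa$. There is $\bar\lambda>0$ with the following property. If Step 3 is entered with the triple $(a,p,q)$ and with $\lambda_k\le\bar\lambda$, then $B_k$ is nonsingular and $z_k$ satisfies the first two inequalities in (2.5).*

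*Proof.* Write $\lambda=\lambda_k$ and $\sigma=\lambda^{p-\kappa}$. The constants in $O(\cdot)$ do not depend on $\lambda$ or $x_k$, and $\lambda$ is taken sufficiently small throughout.

By (3.1) and (3.3), one of the branches $\xi(\lambda)=\gamma(\lambda^{1/q})$ satisfies $\|x_k-\xi(\lambda)\|\le\sigma$. Put $w_j=\xi(\lambda_{k,j})$. Since $\|\xi'(t)\|=O(t^{1/q-1})$ and $\kappa\ge1$,

$$\|w_j-\xi(\lambda)\|=O(\lambda^{p-1+1/q})\le\sigma,\qquad \|x_k-w_j\|\le2\sigma. \tag{3.4}$$

We first estimate the correction steps. Let $D$ be the closed ball with centre $\xi(\lambda)$ and radius $3\sigma$, and let $H_*=H(\xi(\lambda),\lambda)$. Since $3\sigma\le\lambda^\kappa$, Lemma 3.3(3) gives

$$\|H(y,\lambda_{k,j})-H_*\|=O(\lambda^{p-2\kappa}),\qquad y\in D,\quad 0\le j\le N. \tag{3.5}$$

The column $B_ke_i$ is the average of $H(\cdot,\lambda)e_i$ over a segment in $D$. Hence $\|B_k-H_*\|=O(\lambda^{p-2\kappa})$. As $\|H_*^{-1}\|\le\lambda^{-\kappa}$, the matrix $B_k$ is nonsingular and $\|B_k^{-1}\|\le2\lambda^{-\kappa}$.

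Suppose that $\|y_j^i-w_j\|\le2\sigma$. Then the segment from $w_j$ to $y_j^i$ lies in $D$. Let $\bar H$ be the average of $H(\cdot,\lambda_{k,j})$ over this segment. Since $G_a(w_j,\lambda_{k,j})=0$, relation (2.4) gives

$$y_j^{i+1}-w_j=B_k^{-1}(B_k-\bar H)(y_j^i-w_j).$$

By (3.5), the matrix on the right has norm $O(\lambda^{p-3\kappa})=O(\lambda^{p/2})$, which is less than one. Induction from (3.4) yields

$$\|y_j^{2N}-w_j\|=O(\lambda^{pN}). \tag{3.6}$$

Next we estimate the extrapolation. The nodes $s_j=\lambda_{k,j}^{1/q}$ and the point $s=\lambda^{3/q}$ lie in $[0,2\lambda^{1/q}]$. Let $\hat P$ be the polynomial of degree at most $N$ that interpolates the exact values $\gamma(s_j)=w_j$. Since $\gamma$ is analytic at $0$, the interpolation remainder formula gives

$$\|\hat P(s)-\gamma(s)\|=O(\lambda^{(N+1)/q}). \tag{3.7}$$

Consecutive nodes are at least $\lambda^{1/q}\lambda^{p-1}/(2q)$ apart. Hence each Lagrange basis polynomial has modulus at most $(4q\lambda^{1-p})^N$ at $s$. Together with (3.6), this gives

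$$\|P_k(s)-\hat P(s)\|=O(\lambda^N). \tag{3.8}$$

Since $N=4pq$ and $\gamma(s)=\xi(\lambda^3)$, it follows from (3.7) and (3.8) that

$$\|z_k-\xi(\lambda^3)\|=O(\lambda^{4p}).$$

This is less than $\lambda^{3\kappa}$, so Lemma 3.3(3) applies with the parameter $\lambda^3$. We obtain

$$\|G_a(z_k,\lambda^3)\|\le2\lambda^{-3\kappa}\|z_k-\xi(\lambda^3)\|=O(\lambda^{4p-3\kappa})\le\lambda^{3p}.$$

Finally,

$$\|z_k-x_k\|\le O(\lambda^{4p})+\|\xi(\lambda^3)-\xi(\lambda)\|+\sigma=O(\lambda^{1/q})\le\lambda^{1/(2q)}.$$

There are finitely many branches, so one $\bar\lambda$ serves for all of them. □

**Theorem 3.5.** *Let Assumptions 3.1 and 3.2 hold. Then Algorithm 2.1 restarts only finitely many times, and $\{x_k\}$ converges to a point $x^*\in L(x_0)$ with $J(x^*)^TF(x^*)=0$.*

*Proof.* By Lemma 3.2, the dense set $A$ contains a regular anchor $a$. Take $q$ and $\kappa$ from Lemma 3.3, let $p=6\kappa$, and take $\bar\lambda<1$ from Lemma 3.4. The map $F$ is Lipschitz on bounded sets. We may therefore decrease $\bar\lambda$ so that

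$$\|F(x)\|\le\sqrt2\|F_0\|\ \text{ and }\ \|z-x\|\le\sum_{i\ge0}\bar\lambda^{3^i/(2q)}\quad\text{imply}\quad\|F(z)\|\le2\|F_0\|. \tag{3.9}$$

Suppose that there are infinitely many restarts. The triple $(a,p,q)$ occurs infinitely often in the list, so it is selected at a restart with $2^{-\ell}\le\bar\lambda$. By Lemma 3.1, this restart produces a point $x$ with $\|F(x)\|\le\sqrt2\|F_0\|$ and a parameter at most $\bar\lambda$.

We show by induction that every later trial point is accepted. If all trial points since this restart have been accepted, Lemma 3.4 shows that the next matrix is nonsingular and that the next trial point passes the first two tests in (2.5). By the second test, its distance from $x$ is at most the sum in (3.9). So it also passes the third test. Hence there is no further restart, which is a contradiction.

Now let $x_{k_0}$ be the point produced by the last restart, and let $(a,p,q)$ denote the triple selected there. This need not be the triple used above. For all $k\ge k_0$, Step 6 gives

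$$\lambda_{k+1}=\lambda_k^3,\qquad\|x_{k+1}-x_k\|\le\lambda_k^{1/(2q)}, \tag{3.10}$$

and $\lambda_{k_0}\le1/2$. Thus $\{x_k\}$ is a Cauchy sequence in $L(x_0)$. By (2.1) and (3.1),

$$\|J_k^TF_k\|\le\lambda_k^p+\lambda_k\|x_k-a\|=O(\lambda_k). \tag{3.11}$$

Since $\nabla f$ is continuous, the limit is stationary. □

**Remark 3.6.** The density of $A$ is used only to find a regular anchor. By Lemma 3.2, one may instead let $A$ consist of a single point drawn uniformly from the ball. The results of Sections 3 and 4 then hold with probability one.

## 4 Convergence Rate of Algorithm 2.1

### 4.1 Convergence order

To compare methods whose iterations differ in cost, we also measure the order per evaluation. If $\hat x_j$ is the approximation of $x^*$ available after $j$ evaluations, this order is

$$\rho=\liminf_{j\to\infty}\big(-\log\|\hat x_j-x^*\|\big)^{1/j}. \tag{4.1}$$

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and let $x^*$ be the limit in Theorem 3.5. Then there are $C>0$ and $\theta\in(0,1)$ such that*

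$$\|x_k-x^*\|+\|J_k^TF_k\|\le C\theta^{3^k}\qquad\text{for all }k. \tag{4.2}$$

*All but finitely many iterations use one factorization and at most $E$ evaluations, where $E$ is independent of $k$. Consequently $\rho\ge3^{1/E}>1$, and the left side of (4.2) falls below $\varepsilon$ after $O(\log\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$. The constants depend on $F$, $x_0$ and the choices made in the algorithm.*

*Proof.* Let $k_0$ and $(a,p,q)$ belong to the last restart, and put $t_k=\lambda_k^{1/(2q)}$. By (3.10), $t_k=\theta^{3^k}$ for $k\ge k_0$, where $\theta=t_{k_0}^{3^{-k_0}}<1$. Moreover,

$$\|x_k-x^*\|\le\sum_{i\ge0}t_k^{3^i}\le\frac{t_k}{1-t_{k_0}}.$$

Together with (3.11), this proves (4.2) for $k\ge k_0$. Enlarging $C$ covers the earlier indices. By Lemma 3.1, only finitely many evaluations precede $x_{k_0}$. Every later iteration is one pass through Steps 3–6 with the same $N$, so (2.6) gives the remaining statements. □

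### 4.2 Convergence to a solution

The next theorem identifies the limit when the initial residual is small. Its second part also covers unbounded solution sets.

**Theorem 4.2.** *Let Assumption 3.2 hold.*

(1) *Suppose that $\{x:\|F(x)\|\le c\}$ is bounded for some $c>0$. Then there is $\delta>0$ such that, from every $x_0$ with $0<\|F_0\|\le\delta$, Algorithm 2.1 converges to a solution of (1.1) with the rate and cost of Theorem 4.1.*

(2) *Let $R>0$ and $\tilde F(x)=(F(x),\max\{0,\|x\|^2-R^2\})$. Then there is $\delta>0$ such that the same conclusion holds for Algorithm 2.1 applied to $\tilde F$, from every $x_0$ with $\|x_0\|\le R$ and $0<\|F_0\|\le\delta$.*

*Proof.* (1) The stationary points of $f$ with $\|F\|\le c$ form a definable set. By (D2), it is a finite union of connected $C^3$ manifolds, and $f$ is constant on each of them. Hence $\|F\|$ takes finitely many values on this set. Choose $\delta$ so that $2\delta$ is smaller than $c$ and than all the positive values among them. Then Assumption 3.1 holds, and the stationary limit satisfies $\|F(x^*)\|\le2\delta$. Thus $F(x^*)=0$.

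(2) The map $\tilde F$ satisfies Assumption 3.2 and has bounded level sets. Its zeros solve (1.1), and $\|\tilde F(x_0)\|=\|F_0\|$. Apply (1). □

In particular, every solution of every real analytic system has a full neighbourhood of starting points from which the method, in the form (2), converges R-cubically to a solution.

### 4.3 Two degenerate problems

**Example 4.3.** Consider the complementarity problem $x\ge0$, $w(x)\ge0$, $x^Tw(x)=0$, where $w:\mathbb R^n\to\mathbb R^n$ is analytic. Its Fischer-Burmeister reformulation has the components

$$\sqrt{x_i^2+w_i(x)^2}-x_i-w_i(x),\qquad i=1,\dots,n.$$

This map is locally Lipschitz and subanalytic, and its merit function is continuously differentiable [11]. Theorem 4.2(2) therefore gives local R-cubic convergence without strict complementarity or any regularity condition.

**Example 4.4.** Consider a semidefinite program with data $(\mathcal A,b,C)$. Its primal-dual optimal triples with zero duality gap are the zeros of

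$$F(X,y,S)=\big(\mathcal AX-b,\ \mathcal A^*y+S-C,\ \langle C,X\rangle-b^Ty,\ X_-,\ S_-\big),$$

where $X_-$ is the projection of $X$ onto the negative semidefinite cone and matrices carry the Frobenius norm. The map $F$ is Lipschitz and semialgebraic, and $f$ is convex and continuously differentiable.

Suppose that the set of these triples is nonempty and bounded. By convexity, all level sets of $f$ are bounded and every stationary point is a zero. Theorem 4.1 then gives R-cubic convergence to an optimal triple from every starting point. Neither strict complementarity nor nondegeneracy is required.

## 5 Optimal Order at a Multiple Solution

The order per evaluation in Theorem 4.1 depends on the problem. For one analytic equation in one unknown, such a dependence can be avoided. The quotient $F/F'$ has only simple zeros, so the secant method applied to it has order at least $(1+\sqrt5)/2$ for every multiplicity [26]. We show that two unknowns behave differently.

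Write $z=(u,v)$, and let

$$Q=(-1/8,1/8)^2,\qquad \Delta=\{\zeta\in\mathbb C:|\zeta|<1/4\}.$$

Let $\|\cdot\|_\infty$ be the supremum norm on $\Delta^2$. For an integer $\nu\ge2$ and $0<\delta\le1/100$, let $\mathcal F(\nu,\delta)$ consist of the maps

$$F(u,v)=\big(\alpha(u,v),\ \psi(v)^\nu+\alpha(u,v)\beta(u,v)\big),\qquad (u,v)\in Q, \tag{5.1}$$

where $\alpha$, $\psi$ and $\beta$ are holomorphic on $\Delta^2$, are real at real points, and satisfy

$$\|\alpha-u\|_\infty\le\delta,\qquad\|\psi-v\|_\infty\le\delta,\qquad\|\beta\|_\infty\le\delta.$$

By Cauchy's estimate, the first partial derivatives of $\alpha-u$, $\psi-v$ and $\beta$ have modulus at most $8\delta$ for complex $|u|,|v|\le1/8$. Hence $\alpha$ is 2-Lipschitz on $Q$, and $|\psi'-1|\le1/2$ for $|v|\le1/8$. The map $F$ has exactly one zero $z^*$ in $Q$, and its coordinates have modulus at most $\delta$. This zero has corank one and multiplicity $\nu$.

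A *deterministic method* chooses each evaluation point in $Q$, and each approximation $\hat z_j\in Q$, as an arbitrary function of the evaluations already made. It may know $\nu$ and $\delta$, and its memory and arithmetic are unrestricted. Its *order on* $\mathcal F(\nu,\delta)$ is the infimum of (4.1) over the class.

**Theorem 5.1.** *Let $\nu\ge16$, $L=\lfloor\log_4\nu\rfloor-1$ and $M=\lceil\log_2\nu\rceil$.*

(1) *For every $\delta\in(0,1/100]$, every deterministic method has order at most $(15L^2)^{1/L}$ on $\mathcal F(\nu,\delta)$.*

(2) *For all sufficiently small $\delta$, depending on $\nu$, some deterministic method has order at least $M^{1/(7M)}$ on $\mathcal F(\nu,\delta)$.*

*For such $\delta$, the optimal order is therefore $1+\Theta(\log\log\nu/\log\nu)$ as $\nu\to\infty$.*

In both proofs, the constants in $O(\cdot)$ depend only on $\nu$.

### 5.1 A bound for all deterministic methods

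Near the solution, the term $\psi^\nu$ can be hidden by $\alpha\beta$ unless $\alpha$ is extremely small. We prevent the method from making $\alpha$ that small within $L$ evaluations, and then move the solution.

*Proof of Theorem 5.1(1).* Put $R=15L^2$ and $\varepsilon_t=\varepsilon_0^{R^t}$, where $\varepsilon_0$ is sufficiently small in terms of $\nu$ and $\delta$. We start from $(\alpha,\psi,\beta)=(u,v,0)$ and answer the queries of the method in phases $t=0,1,\dots$, with $L$ queries in each phase.

During phase $t$, each of the three functions will change by at most $2L\varepsilon_t$ in norm, and no answer already given will change. We require $2L\sum_t\varepsilon_t\le\delta$, so all the maps constructed belong to $\mathcal F(\nu,\delta)$.

Fix a phase and write $\varepsilon=\varepsilon_t$. Let $\eta$ be the current zero of $\psi$, and call the queries of earlier phases *old*. We maintain the property

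$$\prod_{(u',v')\text{ old}}(v-v')^2\ge\varepsilon\qquad\text{for all real }v\text{ with }|v-\eta|\le\varepsilon. \tag{5.2}$$

It holds for $t=0$, where the product is empty. Let $z_i=(u_i,v_i)$, $i=1,\dots,L$, be the queries of the present phase. Call $z_i$ *near* if $|v_i-\eta|\le2^{-i}\varepsilon$, and *far* otherwise.

*(a) Keeping $\alpha$ away from zero.* Far queries are answered with the current map. Before answering a near query $z_i$, we arrange that

$$|\alpha(z_i)|\ge r_i:=\varepsilon^{4^i}. \tag{5.3}$$

If $\|z_i-z_j\|\le r_j/4$ for some near $z_j$ with $j<i$, then $|\alpha(z_i)|\ge r_j/2\ge r_i$ and no change is needed. Otherwise $\|z_i-z_j\|\ge r_j/4$ for all $j<i$, because a far $z_j$ satisfies $|v_i-v_j|\ge2^{-L}\varepsilon\ge r_j$. In this case let

$$\Pi(u,v)=\prod\big((u-u')^2+(v-v')^2\big),$$

where the product is over all queries $(u',v')$ preceding $z_i$. Then $\|\Pi\|_\infty\le1$, and $\Pi$ vanishes with its gradient at those queries. Replace $\alpha$ by $\alpha\pm\varepsilon\Pi$, choosing the sign that increases $|\alpha(z_i)|$. Earlier answers are unchanged, and (5.2) gives

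$$|\alpha(z_i)|\ge\varepsilon^2\prod_{j<i}(r_j/4)^2\ge\varepsilon^2\prod_{j<i}r_j^3=\varepsilon^{4^i-2}\ge r_i.$$

*(b) Moving the solution.* After the $L$ answers, the method produces an approximation $(\hat u,\hat v)$. Put $d=\varepsilon^{4L+2}$. The $L+1$ intervals of radius $d/(L+2)$ around $v_1,\dots,v_L,\hat v$ do not cover $[\eta-d,\eta+d]$. Choose $\eta'$ in this interval and outside all of them.

Let $P(v)=\prod(v-v')^2$, where the product is over the old and the far queries. Then $\|P\|_\infty\le1$. Every far query satisfies $|\eta'-v_i|\ge\varepsilon^2$, so $P(\eta')\ge\varepsilon^{4L+1}$ by (5.2). Define

$$c=-\psi(\eta')/P(\eta'),\qquad\tilde\psi=\psi+cP.$$

Then $\tilde\psi(\eta')=0$ and $|c|\le2d/\varepsilon^{4L+1}=2\varepsilon$.

*(c) Restoring the answers at the near queries.* We have

$$\tilde\psi^\nu-\psi^\nu=cPK,\qquad\text{where}\quad K=\sum_{i=0}^{\nu-1}\tilde\psi^{\,i}\psi^{\nu-1-i}.$$

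On the complex disc $|v-\eta|\le2\varepsilon$, both $|\psi|$ and $|\tilde\psi|$ are at most $6\varepsilon$. Hence $K=O(\varepsilon^{\nu-1})$ there.

Let $\omega(v)=\prod_{z_i\text{ near}}(v-v_i)^2$. The Hermite interpolant of $K$ at the zeros of $\omega$, counted with multiplicity, is the real polynomial

$$K_0(v)=\frac1{2\pi\mathrm i}\oint_{|\zeta-\eta|=2\varepsilon}\frac{K(\zeta)}{\omega(\zeta)}\,\frac{\omega(\zeta)-\omega(v)}{\zeta-v}\,d\zeta.$$

Thus $\omega$ divides $K-K_0$. Since $|\omega|\ge\varepsilon^{2L}$ on the contour and $|\omega'|\le2L$ on $\Delta$,

$$\|K_0\|_\infty=O(\varepsilon^{\nu-2L}). \tag{5.4}$$

Next define the polynomials

$$W(s)=\prod_{z_i\text{ near}}\Big(1-\frac{s}{\alpha(z_i)}\Big)^2,\qquad T(s)=\frac{1-W(s)}s.$$

By (5.3), the maximum principle on $|s|\le1$ and the bound $\|\alpha\|_\infty\le1$,

$$\|T(\alpha)\|_\infty\le1+\prod_{i=1}^L(2/r_i)^2=O(\varepsilon^{-3\cdot4^L}). \tag{5.5}$$

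Put $\tilde\beta=\beta-cPK_0T(\alpha)$. Since $\nu\ge4^{L+1}$, relations (5.4) and (5.5) give

$$\|\tilde\beta-\beta\|_\infty=O(\varepsilon^{1+4^L-2L})\le\varepsilon.$$

Now replace $(\psi,\beta)$ by $(\tilde\psi,\tilde\beta)$. The first component of $F$ is unchanged, and the second changes by

$$cP\,\big(K-K_0+K_0W(\alpha)\big).$$

This function vanishes with its gradient at the old and far queries, because of the factor $P$. It does so at each near query $z_i$ as well, because $(v-v_i)^2$ divides $K-K_0$ and $(\alpha-\alpha(z_i))^2$ divides $W(\alpha)$. Hence all answers are preserved.

*(d) Passing to the limit.* If $v$ is real and $|v-\eta'|\le\varepsilon_{t+1}$, then $|v-\eta|\le\varepsilon$ and

$$\min\{|v-v_1|,\dots,|v-v_L|,|v-\hat v|\}\ge\frac d{2L+4}\ge\varepsilon^{4L+3}. \tag{5.6}$$

The product in (5.2), extended over the present phase, is therefore at least $\varepsilon^{1+L(8L+6)}\ge\varepsilon_{t+1}$. This proves (5.2) for the next phase.

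The three functions converge uniformly on $\Delta^2$. Their limits define a map in $\mathcal F(\nu,\delta)$ that agrees with every answer. After phase $t$, the zero of $\psi$ moves by at most $\sum_{s>t}\varepsilon_s^{4L+2}\le\varepsilon_{t+1}$. So (5.6) applies to the second coordinate of the final solution $z^*$, and

$$\|\hat z_{(t+1)L}-z^*\|\ge\varepsilon_t^{4L+3}\ge\varepsilon_0^{R^{t+1}}\qquad\text{for all }t.$$

By (4.1), the order on this map is at most $R^{1/L}$. □

### 5.2 A method with matching order

*Proof of Theorem 5.1(2).* By Rouché's theorem and the implicit function theorem, the equation $\alpha(u,v)=0$ defines a holomorphic function $u=\phi(v)$ on $\Delta$ with $|\phi|\le\delta$. Cauchy's estimate bounds the derivatives of $\phi$, $\psi$ and $\alpha$ near the origin, uniformly over the class.

Suppose that we know $\hat z=(\hat u,\hat v)$ and a small number $\varepsilon$ with $\|\hat z-z^*\|\le\varepsilon$. We describe a cycle of at most $7M$ evaluations that replaces $\varepsilon$ by $\varepsilon^M$. Put

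$$h=\varepsilon^\nu,\qquad v_j=\hat v+2\varepsilon+jh,\quad j=0,\dots,M.$$

For each $j$ in turn, apply Newton's method to the scalar equation $\alpha(u,v_j)=0$ to obtain

$$u_j=\phi(v_j)+O(h^{M+2}).$$

For $j=0$, start from $\hat u$. The initial error is $O(\varepsilon)$, so $\lceil\log_2(\nu(M+2))\rceil\le2M$ steps suffice. For $j\ge1$, start from the value at $v_j$ of the polynomial that interpolates $u_0,\dots,u_{j-1}$. The initial error is $O(h^j)$, so $\lceil\log_2((M+2)/j)\rceil$ steps suffice.

Then evaluate $F$ at each point $(u_j,v_j)$. Since $M\ge4$ and $(M+2)^M/M!\le \mathrm e^{M+2}$, the total number of evaluations is at most

$$2M+\Big(M+\log_2\frac{(M+2)^M}{M!}\Big)+(M+1)\le7M.$$

We have $\psi(v_j)\ge\varepsilon/2$. By (5.1), the second component of $F(u_j,v_j)$ therefore equals $\psi(v_j)^\nu(1+O(h^{M+1}))$. Its positive $\nu$th root is $\psi(v_j)+O(h^{M+1})$.

Let $\Psi$ and $\Phi$ be the polynomials of degree at most $M$ that interpolate these roots and the values $u_j$, respectively. On the interval $I=[\hat v-2\varepsilon,\hat v+2\varepsilon]$, the Lagrange basis polynomials are $O((\varepsilon/h)^M)$. Hence, on $I$,

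$$|\Psi-\psi|+|\Phi-\phi|=O(\varepsilon^{M+1})+O\big(h^{M+1}(\varepsilon/h)^M\big)=O(\varepsilon^{M+1}).$$

At the endpoints of $I$, the function $\psi$ has opposite signs and modulus at least $\varepsilon/2$. So $\Psi$ has a zero $v^+\in I$, and

$$\|(\Phi(v^+),v^+)-z^*\|=O(\varepsilon^{M+1})\le\varepsilon^M.$$

For small $\delta$, we can start with $\hat z=0$ and $\varepsilon=2\delta$. After $t$ cycles the error is at most $(2\delta)^{M^t}$, which gives order at least $M^{1/(7M)}$. □

**Remark 5.2.** The maps (5.1) fall within the scope of Theorem 4.1. The change of variables $z=\frac18(\tanh8x_1,\tanh8x_2)$ is 1-Lipschitz and turns them into analytic maps on $\mathbb R^2$. For small $\delta$, Assumption 3.1 holds at $x_0=0$.

Moreover, the solution is their only stationary point. Let $g=\psi^\nu+\alpha\beta$ and write $\nabla\beta=b_1\nabla\alpha+b_2\nabla\psi$, where $|b_1|,|b_2|\le1$. Stationarity means

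$$\alpha+g(\beta+\alpha b_1)=0,\qquad g(\nu\psi^{\nu-1}+\alpha b_2)=0.$$

The first equation gives $|\alpha|\le|g|/2$, and hence $|\alpha|\le|\psi|^\nu$. The second then forces $g=0$, so $\alpha=0$. Consequently, no deterministic method satisfies Theorem 4.1 with a bound $E$ that depends only on the dimensions.

## 6 Conclusions

For locally Lipschitz subanalytic systems with a continuously differentiable merit function and a bounded level set, correction steps and extrapolation give R-cubic convergence without an error bound. The limit is a stationary point, and it is a solution when the initial residual is small enough. The number of evaluations per iteration is eventually constant, and Theorem 5.1 shows that for deterministic methods it must depend on the singularity. Smoothness alone cannot replace subanalyticity, since bisection is asymptotically nearly optimal for $C^\infty$ scalar equations [24].

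The results are asymptotic and assume exact arithmetic. We give no bound on the length of the initial phase, and the closely spaced nodes in Step 5 would require extended precision. Whether the same rate can be achieved with an efficient and numerically stable implementation remains open.
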